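# Minimax robust learning of the baseline activity of a hidden community

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the baseline activity of inactive users in a network of $n$ vertices. The noise law is unknown, an adversary controls the active users, and one unknown neighborhood of $k$ vertices is entirely inactive. Langovoy, Gotmare and Jaggi proved that a graph scan is consistent when the noise is bounded and $k/\log n\to\infty$. We determine the minimax rate. Let $M$ bound the noise, let $\Delta<2M$ be the gap between inactive and active levels, and put $L=\lfloor M/\Delta\rfloor$. On every connected graph with degrees at most $e^{\sqrt{\log n}}$, the rate for $k\ge\log n$ is
$$
\frac1{\sqrt k}+\Big(\frac{\log n}{k}\Big)^{2^L/(2^{L+1}-1)} .
$$
It is attained by a decentralized estimator that knows neither $M$ nor $\Delta$, whereas the original scan has worst-case error of order $\sqrt{\log n/k}$. The same estimator learns the distribution of inactive observations at the optimal rate, and it is consistent for every noise law with a finite mean.

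## 1 Introduction

Suppose that each user of a network is either inactive or active, and that a crawler reports every activity level with an additive error. Inactive users share a baseline level $a$. Active users have higher levels, set by an adversary. They may form almost the whole network, so $a$ has to be learned from a small inactive community whose location is unknown.

Langovoy, Gotmare and Jaggi (2019), cited below as LGJ, estimate $a$ by the smallest average over $N$ neighborhoods of size $k$. Their main theorem gives consistency against every adversary when the noise is bounded and $k/\log N\to\infty$. It states no rate, although Hoeffding's inequality and a union bound give an error of order $\sqrt{\log N/k}$. They also suggest that the empirical distribution on the selected neighborhood is uniformly $\sqrt k$-consistent.

The goal of this paper is to find the best possible accuracy in this model. The usual price $\sqrt{\log N/k}$ of a scan turns out to be avoidable, but a smaller price remains.

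### 1.1 Distinctive features of the results

We compare neighborhoods through their empirical tails. Under bounded noise, a few active vertices change a tail detectably long before they change an average detectably. The **contributions** are as follows.

- **The minimax rate under bounded noise** (Theorem 2). The exponent of $\log n/k$ takes the values $1,\frac23,\frac47,\frac8{15},\dots$, and jumps each time the ratio of the noise bound to the gap passes an integer. The result holds on each graph of a large class.
- **Two sharp thresholds.** The condition $k/\log n\to\infty$ is necessary for uniform consistency. The parametric rate requires $k\gtrsim(\log n)^{2^{L+1}}$, and this size suffices.
- **Unbounded noise** (Theorem 3). The same estimator is consistent under a first moment alone, even against an adversary who sees the noise. It is rate optimal under a moment bound of any order $p>1$, $p\ne2$.
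- **A lower bound for the original scan** (Proposition 3). Its error can be of order $\sqrt{\log n/k}$ even without active vertices, so the suggested $\sqrt k$-consistency fails.

### 1.2 Related work

Scan estimators of a background level were developed for images by Langovoy, Habeck and Schölkopf (2013). That paper states consistency for bounded noise. It also announces parametric rates over unspecified noise classes, referring to a manuscript in preparation. LGJ extended the method to general graphs and to adversaries, and theirs is the closest earlier result. We know of no minimax analysis of their model.

A second line of work estimates a null location from observations with shifted means. Carpentier, Delattre, Roquain and Verzelen (2021) found the minimax rates for one-sided shifts, and Kotekal and Gao (2024) for two-sided shifts, both with Gaussian noise. Diakonikolas, Iakovidis, Kane and Liu (2026) treat more general given base distributions. These methods use the shape of the noise. Here that shape is unknown, and the inactive neighborhood is what identifies the baseline.

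Several of our tools are classical. Tail-sensitive comparisons appear in Berk and Jones (1979) and Donoho and Jin (2004), and in the graph scans of Chen and Neill (2014). Binomial bounds on a variance-stabilizing scale go back to Okamoto (1959). Data splitting against selection bias is discussed by Cox (1975), and truncation at empirical quantiles by Lugosi and Mendelson (2021). The lower bounds combine Le Cam's method (Tsybakov, 2009) with the planted-set argument of detection theory (Arias-Castro, Candès and Durand, 2011). Matching two convolutions is also the strategy of Kotekal and Gao. The new ingredients are the tail recursion behind Proposition 1 and the pair of factorizations showing that it is sharp.

Section 2 sets up the model, Section 3 defines the estimator, and Section 4 states the results. Section 5 concerns computation. All proofs are in the Appendix.

## 2 Formulation: model, adversary and risks

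Let $G_n=(V,E)$ be a graph on $n$ vertices with a fixed, unknown set of active vertices. We observe
$$
X_v=A_v+\varepsilon_v,\qquad
\begin{cases}A_v=a,& v\text{ inactive},\\ A_v\ge a+\Delta,& v\text{ active}.\end{cases}\tag{1}
$$
Here $\Delta>0$ is the gap, written $b-a$ by LGJ. The $\varepsilon_v$ are independent, with mean zero and a common unknown distribution function $F$. An inactive observation has distribution function $H(x)=F(x-a)$, and we write $S=1-H$.

The bounded noise condition is
$$
|\varepsilon_v|\le M\quad\text{almost surely}.\tag{2}
$$
Whenever it is imposed, we put
$$
\lambda=\frac M\Delta,\qquad L=\lfloor\lambda\rfloor,\qquad \gamma=\frac{2^L}{2^{L+1}-1}.
$$
The ranges of active and inactive observations can overlap in an interval exactly when $\lambda>1/2$.

### 2.1 The adversary

We use the adversary of LGJ, Section 2.1. It chooses the active levels subject to (1). It knows the graph, the active set, our algorithm and all our random bits $\xi$, but it does not see the noise. Formally, $((A_v),\xi)$ is independent of $(\varepsilon_v)$.

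## 3 Tail scan estimators

Let $\mathcal K$ be a known collection of at most $N$ subsets of $V$, each of size $k$, where $N,k\ge2$. The following is assumed throughout.

**Assumption 1.** Some $K_0\in\mathcal K$ contains only inactive vertices.

The main example comes from the graph. Let $\Omega_r(v)$ be the ball of radius $r$ around $v$, and take the least $r$ with $|\Omega_r(v)|\ge k$. An *exact $k$-neighborhood* of $v$ is a set $K_v$ of size $k$ with $\Omega_{r-1}(v)\subseteq K_v\subseteq\Omega_r(v)$. A *$k$-NN collection* consists of one such set per vertex, and then $N=n$.

Put
$$
t=\frac{\log(Nk)}k,\qquad h=2\sqrt t,\qquad \varphi(q)=\arcsin\sqrt q .
$$
Draw independent fair bits $\xi_v\in\{0,1\}$. For $K\in\mathcal K$ define the empirical tails
$$
S_K(x)=\frac1k\sum_{v\in K}\mathbf 1\{X_v>x\},\qquad T_K(x)=\frac1k\sum_{v\in K}\xi_v\mathbf 1\{X_v>x\}.
$$
Their pointwise lower envelopes are $S_*=\min_KS_K$ and $T_*=\min_KT_K$.

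**Definition 1 (tail scan estimator).** If $t>1/64$, set $\widehat S=S_*$. Otherwise proceed in three phases.

1. *Selection.* With ties broken in a fixed order, let $\widehat K$ minimize
$$
D(K)=\sup_x\big[\varphi(T_K(x))-\varphi(T_*(x))\big].
$$
2. *Estimation.* Let $W=\{v\in\widehat K:\xi_v=0\}$. Let $R(x)$ be the fraction of $v\in W$ with $X_v>x$, with $R=0$ if $W$ is empty.
3. *Projection.* Write $\psi(x)=\varphi(S_*(x))$. Set $\widehat S(x)=0$ if $\psi(x)\le2h$, and $\widehat S(x)=1$ if $\psi(x)\ge\pi/2-2h$. For all other $x$, let $\widehat S(x)$ be the point nearest to $R(x)$ in
$$
\big[\sin^2(\psi(x)-h),\ \sin^2(\psi(x)+h)\big].\tag{3}
$$

The output is $\widehat H=1-\widehat S$ and its mean $\widehat a$.

The median of three nonincreasing functions is nonincreasing, so $\widehat H$ is a step distribution function. It is concentrated on $[\min_VX_v,\max_{K_0}X_v]$. Under (2) this interval lies in $[a-M,a+M]$, and therefore
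$$
|\widehat a-a|\le2M\|\widehat H-H\|_\infty.\tag{4}
$$

**Example.** Let the noise be uniform on $[-M,M]$, with $\Delta\le2M$, and let a fraction $f$ of $K$ have level $a+\Delta$. The average over $K$ moves by $f\Delta$, which must compete with scan fluctuations of order $M\sqrt t$. However, $K$ is expected to contain $kf\Delta/(2M)$ observations above $a+M$, while $K_0$ contains none. Phase 1 exploits this as soon as $f$ is of order $\lambda t$.

## 4 Consistency and optimal rates of tail scan estimators

We first bound the contamination of the selected set. Let $f(K)$ be the fraction of active vertices in $K$. With $\theta=128t$, define
$$
\omega=\min\Big\{1,\ \inf_y\frac{2\sqrt{\theta(1-F(y))}+\theta}{F(y)-F(y-\Delta)}\Big\},\tag{5}
$$
where a ratio with zero denominator is infinite.

**Proposition 1.** Let $t\le1/64$. For every strategy of the adversary, $f(\widehat K)\le\omega$ with probability at least $1-4(Nk)^{-2}$. Under (2),
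$$
\omega\le\Big(\frac{128(L+1)^3}{L+1-\lambda}\,t\Big)^\gamma .\tag{6}
$$

The next theorem is the general upper bound. It is nonasymptotic and applies to every collection $\mathcal K$.

**Theorem 1.** Let $t\le1/64$. The following hold for every $F$ and every strategy of the adversary.

(i) For $\delta\in(0,1)$, with probability at least $1-\delta-4(Nk)^{-2}$,
$$
\|\widehat H-H\|_\infty\le\sqrt{\frac{2\log(2/\delta)}k}+4\omega+36t .
$$
Moreover, $\mathbb E\|\widehat H-H\|_\infty\le3k^{-1/2}+4\omega+36t$.

(ii) Let $m=\min(F,1-F)$. With probability at least $1-4(Nk)^{-2}$,
$$
|\widehat a-a|\le\int|\widehat H-H|\le9\int\min\big\{m(y),\,2\sqrt{t\,m(y)}\big\}\,dy .
$$
This part remains true if $\Delta=0$ and if the active levels depend on the noise.

By (4) and (6), the errors under (2) are $O(k^{-1/2}+t^\gamma)$, uniformly in $F$. For each fixed bounded $F$ they are even $O(k^{-1/2}+t)$, as one sees by taking $y$ in (5) to be the right endpoint of the support.

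For the converse, define
$$
\mathcal R_a=\inf_{\check a}\sup\frac{\mathbb E|\check a-a|}M,\qquad
\mathcal R_H=\inf_{\check H}\sup\mathbb E\|\check H-H\|_\infty .
$$
The estimators may be randomized and may use $M$ and $\Delta$. The suprema run over all $a$, $F$, active sets and strategies satisfying (1), (2) and Assumption 1. If $\mathcal K$ has $J\ge1$ pairwise disjoint members, put
$$
\tau=\min\Big\{1,\frac{\log(1+J/16)}k\Big\}.
$$

**Proposition 2.** For every $\lambda$, both risks are at least $ck^{-1/2}$, where $c>0$ is absolute. If $\lambda>1/2$, both are also at least $c_\lambda\tau^\gamma$, where $c_\lambda>0$.

Together with a packing lemma for neighborhoods, these bounds give the main result.

**Theorem 2.** Let $\lambda>1/2$ and $n\ge n_0(\lambda)$. Let $G_n$ be any connected graph with maximum degree at most $e^{\sqrt{\log n}}$. Then, for every $2\le k\le n$ and every $k$-NN collection,
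$$
\mathcal R_a\asymp\mathcal R_H\asymp\frac1{\sqrt k}+\min\Big\{1,\frac{\log n}k\Big\}^{2^L/(2^{L+1}-1)},
$$
with constants depending only on $\lambda$. The tail scan estimator attains the upper bound, and for this no condition on the degrees is needed.

In particular, uniform consistency is possible if and only if $k/\log n\to\infty$. As $k\to\infty$, the rate $k^{-1/2}$ is attainable if and only if $k\gtrsim(\log n)^{2^{L+1}}$. The first cases are:

| $M/\Delta$ | Cost of not knowing $K_0$ | Size needed for rate $k^{-1/2}$ |
|---|---|---|
| $(1/2,1)$ | $\log n/k$ | $\log^2n$ |
| $[1,2)$ | $(\log n/k)^{2/3}$ | $\log^4n$ |
| $[2,3)$ | $(\log n/k)^{4/7}$ | $\log^8n$ |

The lower bound needs some condition on the graph. In a complete graph all the neighborhoods may share $k-1$ vertices, which are then known to be inactive.

We next drop condition (2).

**Theorem 3.** (i) Fix any $F$ with mean zero. If $k/\log N\to\infty$, then $\widehat a\to a$ and $\int|\widehat H-H|\to0$ in probability, even against an adversary who sees the noise. If $N=n$, the convergence is almost sure.

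(ii) Fix $\sigma,\Delta>0$ and $p>1$ with $p\ne2$, and let $\alpha=\min\{1/2,\,1-1/p\}$. Consider the noise laws with $\mathbb E|\varepsilon_v|^p\le\sigma^p$. If $t\le1/64$, then $|\widehat a-a|\le C_p\sigma t^\alpha$ with probability at least $1-4(Nk)^{-2}$. Conversely, every estimator satisfies
$$
\sup\mathbb P\big(|\check a-a|\ge c_{p,\sigma,\Delta}\,\tau^\alpha\big)\ge3/8
$$
over this class.

The bounds in (ii) match when $\log J\asymp\log(Nk)$. By Lemma 4 below, this holds for $k$-NN collections on connected graphs of bounded degree when $\log k=o(\sqrt{\log n})$.

The rate of Theorem 2 cannot be obtained by a better analysis of the original scan.

**Proposition 3.** Let $\widetilde a$ be the smallest average over the sets of $\mathcal K$, and let $\widetilde H$ be the empirical distribution function on a minimizing set. Suppose all vertices are inactive and $\varepsilon_v=\pm M$ with equal probabilities. With probability at least $7/8-4/(k\tau)$,
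$$
|\widetilde a-a|\ge M\sqrt\tau/2\qquad\text{and}\qquad\|\widetilde H-H\|_\infty\ge\sqrt\tau/4 .
$$

Thus neither estimator is $\sqrt k$-consistent when $k,J\to\infty$. Finally, the problem changes when the two ranges of observations are separated.

**Proposition 4.** If $\lambda<1/2$ and $t$ is below a positive constant depending on $\lambda$, then $\mathcal R_a\asymp\mathcal R_H\asymp k^{-1/2}$, with constants depending only on $\lambda$.

We do not determine the exact rate in the boundary cases $\lambda=1/2$ and $p=2$, or for bounded noise when the adversary sees the noise.

## 5 Scalable computation

**Proposition 5.** Given $\mathcal K$, the tail scan estimator can be computed with $O(k\log k)$ operations per set and two global minimum operations, the first on vectors of length $2k$.

Each vertex sorts the values in its own neighborhood. The first minimum produces the two envelopes, which are sent back to the vertices, and the second selects $\widehat K$. The total work exceeds that of the LGJ scan by a factor $O(\log k)$.

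## References

Arias-Castro, E., Candès, E. and Durand, A. (2011). Detection of an anomalous cluster in a network. *Ann. Statist.* 39.

Berk, R. and Jones, D. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete* 47.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49. arXiv:1809.08330.

Chen, F. and Neill, D. (2014). Non-parametric scan statistics for event detection and forecasting in heterogeneous social media graphs. *Proc. KDD*.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika* 62.

Diakonikolas, I., Iakovidis, G., Kane, D. and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

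Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Langovoy, M., Gotmare, A. and Jaggi, M. (2019). Unsupervised robust nonparametric learning of hidden community properties. *Math. Found. Comput.* arXiv:1707.03494.

Langovoy, M., Habeck, M. and Schölkopf, B. (2013). Spatial statistics, image analysis and percolation theory. arXiv:1310.8574.

Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* 49.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Okamoto, M. (1959). Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.* 10.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

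## Appendix: Proofs

### A.1 Concentration of empirical tails

We use two published inequalities.

- **Hoeffding (1963, Theorem 1).** Let $\widehat q$ be an average of $k$ independent indicators, and let $q=\mathbb E\widehat q$. Then $\mathbb P(\widehat q\ge y)\le e^{-k\,\mathrm{kl}(y,q)}$ for $y\ge q$, where $\mathrm{kl}$ is the Bernoulli relative entropy. The same bound holds for $\mathbb P(\widehat q\le y)$ when $y\le q$.
- **Massart (1990).** The empirical distribution function of $j$ independent draws from any $H$ is at sup-distance more than $y$ from $H$ with probability at most $2e^{-2jy^2}$.

The identity $\sin^2x-\sin^2y=\sin(x-y)\sin(x+y)$ also gives
$$
|\varphi(q')-\varphi(q)|\le u\quad\Longrightarrow\quad|q'-q|\le2u\sqrt{q(1-q)}+u^2.\tag{7}
$$

**Lemma 1.** Let $U_1,\dots,U_k$ be independent with values in $[-\infty,\infty)$. Put $\widehat q(x)=k^{-1}\#\{i:U_i>x\}$ and $q=\mathbb E\widehat q$. For $u>0$,
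$$
\mathbb P\Big(\sup_{x\in\mathbb R}|\varphi(\widehat q(x))-\varphi(q(x))|>u+\frac\pi{2k}\Big)\le2ke^{-ku^2}.
$$

*Proof.* By Jensen's inequality,
$$
\mathrm{kl}(y,q)\ge-2\log\big(\sqrt{yq}+\sqrt{(1-y)(1-q)}\big)=-2\log\cos(\varphi(y)-\varphi(q))\ge(\varphi(y)-\varphi(q))^2 .
$$
So the empirical mass of a fixed set deviates from its mean by more than $u$ on the $\varphi$-scale, in a given direction, with probability at most $e^{-ku^2}$.

Cover $[0,\pi/2]$ by $k$ closed intervals of length $\pi/(2k)$. For such an interval $I$, consider the half-lines $(x,\infty)$ with $\varphi(q(x))\in I$, if there are any. Let $C^+$ be their union and $C^-$ their intersection. By continuity of measure, $\varphi$ maps the mean masses of $C^+$ and $C^-$ into $I$. Apply the upper deviation bound to $C^+$ and the lower one to $C^-$. Each of the half-lines lies between these two sets, so a union bound finishes the proof. ∎

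Define
$$
q_K(x)=\tfrac12\big[S(x)+f(K)\,(S(x-\Delta)-S(x))\big]\ \ge\ \tfrac12S(x).
$$

**Lemma 2.** Let $t\le1/64$. There is an event $\mathcal E$ of probability at least $1-4(Nk)^{-2}$ on which, for all $x$ and all $K\in\mathcal K$:

(a) $|\varphi(S_*(x))-\varphi(S(x))|\le h$;

(b) $\varphi(T_K(x))\ge\varphi(q_K(x))-h$ and $\varphi(T_{K_0}(x))\le\varphi(S(x)/2)+h$;

(c) at least $k/4$ vertices of $K$ have $\xi_v=0$.

This remains true if $\Delta=0$ and if the active levels depend on the noise.

*Proof.* Put $Z_v=a+\varepsilon_v$ and $Y_v=Z_v+\Delta\mathbf 1\{v\text{ active}\}$. Whatever the adversary does, $X_v\ge Y_v\ge Z_v$, with equality at inactive vertices. Define $S_K^Z$ and $T_K^Y$ like $S_K$ and $T_K$, using $Z$ and $Y$ in place of $X$. Their means are $S$ and $q_K$.

Apply Lemma 1 with $u=\sqrt{3t}$ to these at most $2N$ processes. For $T^Y_K$, replace $Y_v$ by $-\infty$ when $\xi_v=0$. The condition $t\le1/64$ forces $k>44$, hence $k\log(Nk)>35$ and $u+\pi/(2k)\le h$. Let $\mathcal E$ be the event that all these processes stay within $h$ of their means on the $\varphi$-scale. Its complement has probability at most $4Nk(Nk)^{-3}$.

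We have $S_K\ge S_K^Z$ and $T_K\ge T_K^Y$, with equality for $K_0$. This gives (a) and (b). For (c), let $x\to-\infty$ in the bound on $T_K^Y$. Since $\sin^2$ is 1-Lipschitz, we get $|k^{-1}\sum_{v\in K}\xi_v-\frac12|\le h\le\frac14$. ∎

### A.2 Upper bounds

*Proof of Proposition 1.* Work on $\mathcal E$. Lemma 2(b) gives
$$
\varphi(S/2)-h\le\varphi(T_*)\le\varphi(T_{K_0})\le\varphi(S/2)+h .
$$
Hence $D(\widehat K)\le D(K_0)\le2h$, and at every point
$$
\varphi(S/2)\le\varphi(q_{\widehat K})\le\varphi(T_{\widehat K})+h\le\varphi(T_*)+3h\le\varphi(S/2)+4h .
$$
Apply (7) with $u=4h$. Since $32h^2=\theta$, we obtain
$$
f(\widehat K)\,[S(x-\Delta)-S(x)]\le2\sqrt{\theta S(x)}+\theta\qquad\text{for all }x .
$$
Therefore $f(\widehat K)\le\omega$.

Now assume (2), and put $u_j=(1-F(M-j\Delta))/\theta$. Then $u_0=0$, and taking $y=M-j\Delta$ in (5) gives
$$
u_{j+1}\le u_j+\frac{2\sqrt{u_j}+1}\omega .
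$$
Let $\alpha_j=2-2^{1-j}$, so that $\alpha_{j+1}=1+\alpha_j/2\ge\max\{1,\alpha_j\}$. Since $0<\omega\le1$, the bound $u_j\le j^2\omega^{-\alpha_j}$ implies $u_{j+1}\le(j^2+2j+1)\,\omega^{-\alpha_{j+1}}$. By induction, and because $\alpha_{L+1}=1/\gamma$,
$$
u_{L+1}\le(L+1)^2\omega^{-1/\gamma}.
$$

Let $g=(L+1)\Delta-M>0$. Since $0=\mathbb E\varepsilon_v\le M\,\mathbb P(\varepsilon_v>-g)-g\,\mathbb P(\varepsilon_v\le-g)$,
$$
\theta u_{L+1}=\mathbb P(\varepsilon_v>-g)\ge\frac g{M+g}=\frac{L+1-\lambda}{L+1}.
$$
The last two displays give (6). ∎

*Proof of Theorem 1.* Work on $\mathcal E$, fix $x$, and write $m=m(x-a)=\min\{S(x),1-S(x)\}$.

If $\psi(x)\le2h$, then $\varphi(S(x))\le3h<\pi/4$. So $|\widehat S(x)-S(x)|=m\le9h^2$, and $m\le3h\sqrt m$. The case $\psi(x)\ge\pi/2-2h$ is symmetric.

In the remaining case, $S(x)$ lies in the interval (3) by Lemma 2(a). Hence $|\widehat S(x)-S(x)|\le|R(x)-S(x)|$. Also $|\widehat S(x)-S(x)|\le4h\sqrt m+4h^2$ by (7). Here $h<\varphi(S(x))<\pi/2-h$ and $h\le1/4$, so $h\le1.02\sin h\le1.02\sqrt m$.

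In all cases,
$$
|\widehat S-S|\le|R-S|+36t,\qquad|\widehat S-S|\le9\min\{m,h\sqrt m\}.\tag{8}
$$
Integrating the second inequality proves (ii).

For (i), let $R^Z$ be the empirical tail of $(Z_v)_{v\in W}$. On $\mathcal E$ we have $|W|\ge k/4$ and $f(\widehat K)\le\omega$. Thus $\|R-R^Z\|_\infty\le4\omega$, and (8) gives
$$
\|\widehat H-H\|_\infty\le\|R^Z-S\|_\infty\mathbf 1\{|W|\ge k/4\}+4\omega+36t\qquad\text{on }\mathcal E .
$$

Let $\mathcal F$ be generated by $\xi$, $(A_v)$ and $(\xi_v\varepsilon_v)$. Phase 1 uses only observations with $\xi_v=1$, so $W$ is $\mathcal F$-measurable. The noise is independent of $((A_v),\xi)$. Given $\mathcal F$, the variables $(Z_v)_{v\in W}$ are therefore independent with law $H$.

By Massart's inequality, the first term on the right exceeds $y$ with probability at most $2e^{-ky^2/2}$. This proves the probability bound, and shows that the mean of that term is at most $\sqrt{2\pi/k}$. The complement of $\mathcal E$ adds at most $4/k^2$ to the risk, and $\sqrt{2\pi/k}+4/k^2\le3/\sqrt k$. ∎

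### A.3 Lower bounds

Le Cam's two-point bound is used in the following form. Suppose that two mixtures of admissible configurations each have a fixed value of the target, and that these values are at distance $d$. If their data laws are within total variation $1/4$, then every estimator has worst-case risk at least $3d/8$. Its worst-case probability of an error of at least $d/2$ is at least $3/8$.

Let $K_1,\dots,K_J$ be disjoint members of $\mathcal K$. For laws $P$ and $\Gamma$ on $\mathbb R$, put
$$
\mathbb Q_P=\frac1J\sum_{j=1}^JP^{\otimes K_j}\otimes\Gamma^{\otimes(V\setminus K_j)} .
$$

**Lemma 3.** (a) If $\chi^2(P\|\Gamma)\le\tau$, then $\mathrm{TV}(\mathbb Q_P,\Gamma^{\otimes V})\le1/8$.

(b) Suppose $P$ has a finite mean and $\Gamma=P*B$, where $B$ is a law on $\{0\}\cup[\Delta,\infty)$. Then $\mathbb Q_P$ is the data law of a mixture of configurations that satisfy (1) and Assumption 1 and have $H=P$.

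*Proof.* (a) Under $\Gamma^{\otimes V}$, the likelihood ratios of the $J$ components are independent with mean one. Each has variance at most $(1+\tau)^k-1\le J/16$. Their average has variance at most $1/16$, and the Cauchy–Schwarz inequality gives the claim.

(b) Let $a$ be the mean of $P$, and let the noise law be $P$ centered. Choose $j$ uniformly and put $A_v=a$ on $K_j$. Elsewhere draw $A_v-a$ independently from $B$, and call $v$ active if $A_v>a$. ∎

So Le Cam's bound applies whenever one law $\Gamma$ has two factorizations $P*B$ as in (b), each with $\chi^2(P\|\Gamma)\le\tau$ and with $P$ centered in the noise class.

*Proof of Proposition 2.*

**The term $k^{-1/2}$.** Let the noise have density $g(y)=M^{-1}\cos^2(\pi y/(2M))$ on $[-M,M]$. Compare $a=0$ with $a=u$, where $u=M/(2\pi\sqrt k)$. In both cases let $K_1$ be inactive, and let all other vertices be active with $A_v=M+\Delta$. We have
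$$
\int\big(\sqrt{g(y)}-\sqrt{g(y-u)}\big)^2dy\le u^2\int\big((\sqrt g)'\big)^2=\frac{\pi^2u^2}{4M^2}=\frac1{16k}.
$$
The squared Hellinger distance is subadditive over products, so the data laws are within total variation $1/4$. The baselines differ by $u$, and the values of $H(0)$ differ by at least $u/(2M)$. This proves the first claim.

**Two factorizations of one law.** Rescale so that $\Delta=1$ and $M=\lambda$. We identify laws on the nonnegative integers with their generating functions. For $0<r<s<1$, put $\eta=s-r$ and
$$
\beta_r(z)=1+\frac{\eta z}{1-rsz^2}=\frac{(1+sz)(1-rz)}{1-rsz^2},\qquad
\beta_s(z)=1+\frac{\eta rz^2}{1-rsz^2}=\frac{(1+rz)(1-rz)}{1-rsz^2}.
$$
In both series, the coefficient of $z^i$ lies in $[0,\eta s^{i-1}]$ for every $i\ge1$. Moreover,
$$
(1+rz)\,\beta_r(z)=(1+sz)\,\beta_s(z).\tag{9}
$$

Let $\ell=\max\{L,1\}$, and let $Q$ be a polynomial of degree $\ell-1$ with positive coefficients. For $w\in\{r,s\}$ define probability laws by
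$$
P_w\propto Q(z)(1+wz),\qquad B_w\propto\beta_w(z).
$$
By (9), $\Gamma=P_w*B_w$ does not depend on $w$. The means of $P_r$ and $P_s$ differ by
$$
\frac s{1+s}-\frac r{1+r}\ge\frac\eta4 .
$$
Both laws live on $\{0,\dots,\ell\}$, so their distribution functions are at sup-distance at least $\eta/(4\ell)$. It remains to choose $Q,r,s$ so that the centered laws satisfy (2), $\chi^2(P_w\|\Gamma)\le\tau$, and $\eta\ge c_\lambda\tau^\gamma$.

Fix $w$. Let $p_j$ be the masses of $P_w$, and let $\nu_j$ be the coefficients of $P_w(z)(\beta_w(z)-1)$. Then
$$
0\le\nu_j\le\eta\sum_{i<j}s^{j-1-i}p_i,\qquad\nu:=\sum_j\nu_j\le\frac\eta{1-s}.\tag{10}
$$
The masses of $\Gamma$ are $(p_j+\nu_j)/(1+\nu)$, so
$$
1+\chi^2(P_w\|\Gamma)=(1+\nu)\sum_{j=0}^\ell\frac{p_j^2}{p_j+\nu_j}.\tag{11}
$$

**The case $1/2<\lambda<1$.** Here $\gamma=1$. Take $Q=1$, $r=1/\lambda-1$ and $\eta=(1-r)\tau/2$. The centered law $P_w$ is bounded by $1/(1+w)\le\lambda$. Since $1-s\ge(1-r)/2$, (10) and (11) give $\chi^2(P_w\|\Gamma)\le\nu\le\tau$.

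**The case $L\ge1$.** The support of $P_w$ has length $L\le\lambda$, so (2) holds. For $0<\rho\le1/4$ take
$$
Q(z)=\prod_{i=0}^{L-2}\big(1+\rho^{2^i}z\big),\qquad r=\rho^{2^{L-1}},\qquad\eta=r^2=\rho^{2^L}.
$$
Then $s\le2r\le1/2$ and $\nu\le1$. In the rest of this proof, implied constants depend only on $L$.

Up to a normalizing factor in $[1,2^L]$, $p_j$ is the $j$th elementary symmetric function of the $L$ numbers $\rho^{2^i}$ $(0\le i\le L-2)$ and $w$. Comparing it with its largest term gives
$$
p_j\asymp\rho^{2^j-1},\qquad0\le j\le L .
$$
In particular $sp_i\lesssim p_{i+1}$ for $i<L$. So (10) yields $\nu_0=0$ and
$$
\nu_j\lesssim\eta\,p_{j-1}\quad(1\le j\le L),\qquad\nu_j\lesssim\eta\,s^{j-1-L}p_L\quad(j>L).
$$

Insert $p_j^2/(p_j+\nu_j)\le p_j-\nu_j+\nu_j^2/p_j$ into (11). We have $\sum_{j\le L}(p_j-\nu_j)=1-\nu+\sum_{j>L}\nu_j$ and $(1+\nu)(1-\nu)\le1$. Hence
$$
\chi^2(P_w\|\Gamma)\le2\sum_{j>L}\nu_j+2\sum_{j=1}^L\frac{\nu_j^2}{p_j}
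\ \lesssim\ \eta\rho^{2^L-1}+\frac{\eta^2}\rho=2\rho^{2^{L+1}-1}.
$$
Choose $\rho=c_L\tau^{1/(2^{L+1}-1)}$ with $c_L$ small enough. Then $\chi^2(P_w\|\Gamma)\le\tau$ and $\eta=c_L^{2^L}\tau^\gamma$, as required. ∎

To pass to graphs, we need many disjoint neighborhoods.

**Lemma 4.** Let $G_n$ be connected with maximum degree $d$, and put $\mu=(d+1)k$. Every $k$-NN collection has at least $n\mu^{-2-\lceil\log_2k\rceil}$ pairwise disjoint members.

*Proof.* Each $K_v$ lies in a ball $\Omega_r(v)$ with $r\le k$ and $|\Omega_r(v)|\le(d+1)|\Omega_{r-1}(v)|\le\mu$. Fix a vertex $u$, and call $v$ *light* if $|\Omega_{\operatorname{dist}(u,v)}(v)|\le\mu$. If $u\in K_v$, then $v$ is light and within distance $k$ of $u$.

Let $n_j$ be the number of light vertices within distance $2^j$ of $u$. Clearly $n_0\le\mu$. Let $v$ be light, at distance $i\le2^{j+1}$ from $u$. Take $v'$ on a shortest path from $u$ to $v$, at distance $\lceil i/2\rceil\le2^j$ from $u$. Then
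$$
v\in\Omega_{\lceil i/2\rceil}(v')\subseteq\Omega_i(v).
$$
So $v'$ is light, and $v$ is one of the at most $\mu$ vertices of $\Omega_{\operatorname{dist}(u,v')}(v')$. Thus $n_{j+1}\le\mu n_j$.

It follows that each $u$ lies in $K_v$ for at most $\mu^{1+\lceil\log_2k\rceil}$ vertices $v$. A given neighborhood therefore meets $K_v$ for at most $\mu^{2+\lceil\log_2k\rceil}$ vertices $v$. Greedy selection proves the lemma. ∎

### A.4 Proofs of Theorems 2 and 3 and Propositions 3–5

*Proof of Theorem 2.* Here $t\le2\log n/k$. If $t\le1/64$, the upper bound follows from Theorem 1(i), (4) and (6). Otherwise $\log n/k>1/128$, and (4) with $\|\widehat H-H\|_\infty\le1$ suffices.

For the lower bound, note that $\gamma(1-2^{-L-1})=1/2$. If $k\ge(\log n)^{2^{L+1}}$, then $(\log n/k)^\gamma\le k^{-1/2}$, and the first part of Proposition 2 suffices. For smaller $k$, Lemma 4 gives
$$
\log(n/J)\le C_L\sqrt{\log n}\,\log\log n .
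$$
Hence $J\ge\sqrt n$ for $n\ge n_0(\lambda)$. Then $\tau\gtrsim\min\{1,\log n/k\}$, and Proposition 2 completes the proof. ∎

*Proof of Theorem 3.* (i) The hypothesis gives $k\to\infty$ and $t\to0$. Since $\int m\le\mathbb E|\varepsilon_v|<\infty$, the bound in Theorem 1(ii) tends to zero by dominated convergence. If $N=n$, the failure probabilities are summable and the Borel–Cantelli lemma applies.

(ii) Markov's inequality gives $m(y)\le\min\{1,(\sigma/|y|)^p\}$. If $p>2$, then $\int\sqrt m\le C_p\sigma$. If $p<2$, bound the integrand in Theorem 1(ii) by $2\sqrt{tm}$ for $|y|\le\sigma t^{-1/p}$ and by $m$ elsewhere. Both parts are at most $C_p\sigma t^{1-1/p}$. This proves the upper bound.

For the lower bound, let $B=(1-\eta)\delta_0+\eta\delta_w$ with $w\ge\Delta$. We use the two factorizations $\Gamma=P*B=\Gamma*\delta_0$, whose baselines differ by $\eta w$. The centered version of $B$ has $L^p$-norm at most $2w\eta^{1/p}$.

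- If $p>2$, let $P$ be centered normal with $L^p$-norm $\sigma/2$. Take $w=\Delta$ and $\eta=c\sqrt\tau$. Then $\chi^2(P\|\Gamma)\le\eta^2\chi^2(P*\delta_\Delta\|P)/(1-\eta)$, and the last divergence is finite.
- If $p<2$, take $P=\delta_0$, $\eta=c\tau$ and $w=\sigma\eta^{-1/p}/2$. Then $\chi^2(P\|\Gamma)=\eta/(1-\eta)$.

For small $c=c(p,\sigma,\Delta)$, in both cases $w\ge\Delta$, $\chi^2(P\|\Gamma)\le\tau$, and the centered versions of $P$ and $\Gamma$ obey the moment bound. Since $\eta w\asymp\tau^\alpha$, Lemma 3 and Le Cam's bound finish the proof. ∎

*Proof of Proposition 3.* We may take $a=0$. Let $\Gamma$ be uniform on $\{-M,M\}$, and let $P$ be the law on this set with mean $-M\sqrt\tau$. Then $\chi^2(P\|\Gamma)=\tau$.

Under $\mathbb Q_P$, Chebyshev's inequality shows that the average over the planted set is at most $-M\sqrt\tau/2$ with probability at least $1-4/(k\tau)$. The same then holds for $\widetilde a$. By Lemma 3(a), this probability drops by at most $1/8$ under the true law $\Gamma^{\otimes V}$. Finally, $\widetilde H(0)-H(0)=-\widetilde a/(2M)$. ∎

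*Proof of Proposition 4.* The lower bound is in Proposition 2. For the upper bound, retain those $v\in W$ with $X_v<\min_WX+\Delta$. Let $\check H$ be their empirical distribution function, defined arbitrarily if $W$ is empty. Let $\check a$ be its mean projected onto $[\min_VX-M,\min_VX+M]$, an interval that contains $a$.

Suppose $W$ has $j_0$ inactive and $j_1$ active vertices. For small $t$, (6) gives $\omega\le1/8$. The $\mathcal F$-measurable event $\{j_0\ge k/8\ge j_1\}$ then contains $\mathcal E$, and its complement contributes $O(k^{-2})$ to either risk.

Condition on $\mathcal F$ within this event. Since $2M<\Delta$, the minimum over $W$ is attained at an inactive vertex, and all inactive vertices of $W$ are retained. An active vertex is retained only if its noise is strictly below that of all $j_0$ inactive ones. By exchangeability this has probability at most $1/(j_0+1)$, so the expected number of retained active vertices is at most one.

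Massart's inequality now bounds the conditional mean of $\|\check H-H\|_\infty$ by $\sqrt{\pi/(2j_0)}+1/j_0=O(k^{-1/2})$. All retained values lie in $[a-M,a+M+\Delta]$, so $|\check a-a|\le(2M+\Delta)\|\check H-H\|_\infty$. ∎

*Proof of Proposition 5.* Sort the values in $K$ as $x_{K,1}\ge\dots\ge x_{K,k}$. Then $kS_*(x)\ge j$ if and only if $\min_Kx_{K,j}>x$. So $S_*$ is the empirical tail of the coordinatewise minimum of the sorted lists. The same holds for $T_*$ after values with $\xi_v=0$ are replaced by $-\infty$. Each $D(K)$ is computed by merging two sorted lists, and a second minimum gives $\widehat K$. Phases 2 and 3 take $O(k)$ further operations. ∎
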